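# A Sharp Recovery Threshold for Probabilistic Best Subset Selection via Hardy's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic best subset selection runs gradient descent on the inclusion probabilities of the covariates. Its gradient is built from the statistic that forward stepwise regression uses to rank candidates. We ask whether the two methods need the same amount of data, and show that they do not. From small initial probabilities, the gradient method is a stepwise rule that adds up each variable's past gains. For Gaussian designs with $p$ covariates and a noiseless $S$-sparse signal, this rule has a sharp recovery threshold at $n=2\kappa S\log(p/S)$ in the small-penalty limit. Here $\kappa$ is the top eigenvalue of the kernel $\min(a/b,b/a)$ on the distribution of coefficient magnitudes. Below the threshold, we identify which true variables are lost. Unless the magnitudes are asymptotically equal, the method needs strictly fewer samples than basis pursuit. For very sparse signals it can need almost four times as many as forward stepwise regression, where four is the constant in Hardy's inequality. With noise and a positive penalty, we find the sharp threshold for reaching the true model without a false selection.

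## 1 Introduction

Best subset selection fits a sparse linear model to a response $y\in\mathbb R^n$ and a design $X\in\mathbb R^{n\times p}$ by solving

$$
\min_{Z\subseteq[p]} f(Z),\qquad f(Z)=R(Z)+\lambda|Z|,\qquad R(Z)=\min_b\tfrac1n\|y-X_Zb\|^2 .
$$

Yin et al. (2020) make $Z$ random, including each $j$ independently with probability $\pi_j=1/(1+e^{-\phi_j})$. They minimize $\mathcal E(\phi)=\mathbb Ef(Z)$ by stochastic gradient descent with an unbiased estimator called U2G. Their convergence theorem concerns the gradient averaged over the data. This averaging removes the chance correlations that make false variables competitive on a single data set.

The derivative of $\mathcal E$ in $\phi_j$ is governed by the drop in $R$ when variable $j$ is added. Forward stepwise regression ranks its candidates by the same quantity. Is the gradient method then a continuous version of forward stepwise regression? If not, which of the two needs more data?

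In this paper, we answer these questions for small initial probabilities and small step sizes. The difference between the methods is memory. Forward stepwise regression ranks its candidates afresh after every move, while the gradient method keeps the credit that a variable earned against earlier residuals.

Our main result computes the statistical effect of this memory. The recovery threshold is $2\kappa S\log(p/S)$, where $\kappa S$ is, to first order, the largest eigenvalue of the matrix

$$
\Big(\min\big\{|\beta_i/\beta_j|,\ |\beta_j/\beta_i|\big\}\Big)_{i,j}
$$

of ratios of nonzero coefficients. For uniformly distributed magnitudes, $\kappa\approx0.545$. The corresponding constant for basis pursuit is $1$, while $1/3$ suffices for forward stepwise regression when $\log S=o(\log p)$.

**Related work.** For Gaussian designs and $S=o(p)$, the threshold of basis pursuit is $2S\log(p/S)$, whatever the magnitudes (Donoho and Tanner, 2009; Amelunxen et al., 2014). Wainwright (2009) found the support recovery threshold of the Lasso. Fletcher and Rangan (2012) sharpened the analysis of orthogonal matching pursuit by Tropp and Gilbert (2007), and observed numerically that unequal magnitudes help. Takeuchi (2024) obtained thresholds for Bayesian message passing, which uses the distribution of the coefficients. Jana et al. (2021) studied support recovery with stochastic gates. We know of no earlier sharp threshold for gradient descent on inclusion probabilities.

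Stepwise limits of gradient flow are known for diagonal linear networks (Berthier, 2023; Pesme and Flammarion, 2023), and Kunin et al. (2025) describe the general mechanism as an accumulation of utility. Our Theorem 1 adapts this idea. The two-layer diagonal network accumulates signed correlations and ends at the basis pursuit solution; Declèves et al. (2026) give sufficient conditions for support recovery along its path. The rule studied here accumulates squared partial correlations. It is also a form of fictitious play in a game with identical interests (Monderer and Shapley, 1996), whose worst-case running time is studied by Anagnostides et al. (2026). Our main contributions are the thresholds in Theorems 2 and 3.

**Organization.** Section 2 derives the stepwise rule. Section 3 gives the noiseless threshold and compares it with other methods. Section 4 treats noise, and Section 5 discusses what remains open. All proofs are in the supplementary material.

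**Notation.** We write $X_j$ for the $j$th column of $X$, $Q_Z$ for the projection onto the orthogonal complement of the columns in $Z$, and $r_Z=Q_Zy$. The norm $\|\cdot\|$ is the Euclidean or operator norm. The support of $\beta$ is $\mathcal A$, with $|\mathcal A|=S$. Its elements are *true* variables, and the others are *false*. "With high probability" (w.h.p.) means with probability tending to one as $p\to\infty$. Positive constants $c,c',C,C'$ may change between lines.

## 2 Reformulation of Gradient Descent as a Stepwise Rule

Define the *gain* of variable $j$ by $G_j(Z)=R(Z\setminus\{j\})-R(Z\cup\{j\})\ge0$. It does not depend on whether $j\in Z$. For $j\notin Z$ it equals $g(X_j,Z)$, where, with $0/0=0$,

$$
g(x,Z)=\frac{(x^\top r_Z)^2}{n\|Q_Zx\|^2}.
$$

The gradient flow of $\mathcal E$ is $\dot\phi_j=\pi_j(1-\pi_j)\{\mathbb EG_j(Z)-\lambda\}$. The expectation is over $Z$ only, with the data fixed. The function $\psi(\phi)=2\phi+2\sinh\phi$ has derivative $1/\{\pi(1-\pi)\}$, so

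$$
\frac{d}{ds}\psi(\phi_j(s))=\mathbb EG_j(Z)-\lambda. \tag{1}
$$

Each logit therefore records the integral of its past gains.

The convergence theorem of Yin et al. requires $\sum_j\pi_j(0)<n$, so typical initial probabilities are small when $p\gg n$. We take $\phi_j(0)=-\log(La_j)$, with $a_j>0$, and let $L\to\infty$. The limit is the following rule.

> **Algorithm 1: Cumulative stepwise regression**
>
> 1. Start from the model $Z_0=\emptyset$ and the scores $w_j(0)=-a_j$.
> 2. While the model is $Z$, move each score $w_j$ with velocity $G_j(Z)-\lambda$.
> 3. When $w_j$ reaches zero, add $j$ if it is absent and remove it if it is present. Return to step 2.

We call the right-continuous process $(Z_t)_{t\ge0}$ the *path*.

**Theorem 1 (Stepwise reformulation).** *Fix $X$, $y$ and $\lambda\ge0$. For Lebesgue-almost every $a$, no two scores vanish together and every move strictly decreases $f$. The path therefore has a terminal model $Z_\infty$. If also $G_j(Z)\ne\lambda$ for all $j$ and $Z$, then the following hold.*

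*(a) As $L\to\infty$, $\pi(Lt)$ tends to the indicator of $Z_t$ at every $t$ at which no move occurs. For all large $L$, $\pi(s)$ tends to the indicator of $Z_\infty$ as $s\to\infty$.*

*(b) Fix $T$ after the last move and a sufficiently large $L$. Run $\lfloor LT/\rho\rfloor$ steps of stochastic gradient descent with U2G and step size $\rho$. The output $\{j:\pi_j>1/2\}$ equals $Z_\infty$ with probability tending to one as $\rho\to0$.*

When $\lambda=0$ and all $a_j=1$, resetting the scores of the unselected variables after each move turns Algorithm 1 into forward stepwise regression.

## 3 A Sharp Threshold for Exact Recovery

From now on, $y=X\beta+\sigma X_0$, where $\beta$ is deterministic and $X$ and $X_0\in\mathbb R^n$ have independent standard Gaussian entries. To break ties, the $a_j$ are independent of the data and i.i.d. uniform on $[1,1+1/p]$. Multiplying $(X,X_0)$ by $c$ multiplies all gains by $c^2$. Hence, for each $\lambda>0$, the condition $G_j(Z)\neq\lambda$ holds almost surely.

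### 3.1 Insights from the ideal path

We first explain the threshold informally. An unselected true variable has gain close to $\beta_j^2$, so it should enter at time

$$
t_j=1/(\beta_j^2-\lambda).
$$

Put $\beta_0=\sigma$ and $t_0=\infty$. The residual at time $t$ should be close to $\sum_{j:t_j>t}\beta_jX_j$. The accumulated gain of a false variable is then a Gaussian quadratic form with matrix $M_t/n$, where

$$
M_t=\big(\beta_i\beta_j\min\{t_i,t_j,t\}\big)_{i,j\in\mathcal A\cup\{0\}}. \tag{2}
$$

Roughly $S$ false variables accumulate a gain of $2\log(p/S)\|M_t\|/n$. They enter the model when this reaches $1+\lambda t$.

### 3.2 The threshold

**Assumption 1.** The noise level is $\sigma=0$. As $p\to\infty$, we have $\log p=o(S)$, $S=o(p)$ and

$$
\frac{n}{2S\log(p/S)}\to\alpha\in(0,\infty).
$$

The empirical distribution of $(|\beta_j|)_{j\in\mathcal A}$ converges weakly to a probability measure $\mu$ on $(0,\infty)$.

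**Definition 1.** For $T\in[0,\infty]$, let $k(T)$ be the largest eigenvalue of the integral operator on $L^2(\mu)$ with kernel $ab\min\{a^{-2},b^{-2},T\}$. Set $\kappa(\mu)=k(\infty)$, which corresponds to the kernel $\min(a/b,b/a)$.

By Lemma 1, the equation $k(T)=\alpha$ has a unique solution $T_*$ when $\alpha<\kappa(\mu)$. Moreover, $b_*=T_*^{-1/2}$ satisfies $\mu((0,b_*))>0$.

**Theorem 2 (Sharp threshold).** *Suppose that Assumption 1 holds, and fix $\varepsilon>0$.*

*(a) Let $\alpha>\kappa(\mu)$. For every deterministic sequence $\lambda>0$ satisfying*

$$
\min_{j\in\mathcal A}|\beta_j|\ge(1+\varepsilon)\sqrt\lambda, \tag{3}
$$

*we have $Z_\infty=\mathcal A$ w.h.p.*

*(b) Let $\alpha<\kappa(\mu)$. W.h.p. there is a $\lambda_0>0$ such that, for every $\lambda\in(0,\lambda_0)$, the model $Z_\infty$ has $n$ elements and contains*

- *all but at most $\varepsilon S$ of the true variables with $|\beta_j|>b_*+\varepsilon$;*
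- *at most $\varepsilon S$ of the true variables with $|\beta_j|<b_*-\varepsilon$.*

*In particular, a positive fraction of the support is missed.*

**Remark 1.** If $\lambda$ tends to zero fast enough, the recovery probability jumps from zero to one at $\alpha=\kappa(\mu)$. This limit is the problem $\min\|\theta\|_0$ subject to $X\theta=y$, which underlies the compressive sensing experiment of Yin et al. Its solution is almost surely $\beta$ once $n>S$. The failure in part (b) is thus a failure of optimization.

Part (b) is the harder half, because the residual is no longer explicit once many false variables have entered. We show that the true variables still accumulate gain at rates proportional to $\beta_j^2$, measured on a common random clock. The matrix (2) is unaffected by this change of time. The clock therefore cannot pass $T_*$, since that would force more than $n$ false variables into the model.

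### 3.3 Comparison with other methods

The benchmark for forward stepwise regression is

$$
\kappa_{\rm FS}(\mu)=\sup_{b>0}\ b^{-2}\int_{(0,b]}a^2\,d\mu(a).
$$

The next statement is a routine variant of the argument of Tropp and Gilbert (2007). We include it only for the comparison.

**Proposition 1.** *Suppose that Assumption 1 holds, $\log S=o(\log p)$ and $\alpha>\kappa_{\rm FS}(\mu)$. Then w.h.p. forward stepwise regression selects $\mathcal A$ in its first $S$ steps.*

The number $\kappa(\mu)$ is the best constant in a weighted Hardy inequality, and $\kappa_{\rm FS}(\mu)$ is the quantity in Muckenhoupt's criterion for that inequality. This gives the following bounds.

**Proposition 2.** *For every $\mu$,*

$$
\kappa_{\rm FS}(\mu)\le\kappa(\mu)\le\min\{1,\,4\kappa_{\rm FS}(\mu)\}.
$$

*Unless $\mu$ is a point mass, $\kappa_{\rm FS}(\mu)<\kappa(\mu)<1$. The constant $4$ cannot be lowered.*

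Every nondegenerate $\mu$ thus has a range of sample sizes in which the gradient method succeeds and basis pursuit fails. When $\log S=o(\log p)$, it also has a range in which forward stepwise regression succeeds and the small-penalty gradient method fails.

| Magnitudes $\mu$ | Basis pursuit | Gradient method, $\kappa$ | Stepwise, $\kappa_{\rm FS}$ |
|---|---|---|---|
| Point mass | $1$ | $1$ | $1$ |
| Equal masses at $1$ and $2$ | $1$ | $3/4$ | $5/8$ |
| Uniform on $(0,1)$ | $1$ | $8/j_{1,1}^2\approx0.545$ | $1/3$ |
| Log-uniform on $[1,e^H]$, $H\to\infty$ | $1$ | $\sim2/H$ | $\sim1/(2H)$ |

Table 1: Sample sizes in units of $2S\log(p/S)$. Here $j_{1,1}$ is the first positive zero of the Bessel function $J_1$. The last column is a sufficient sample size when $\log S=o(\log p)$.

## 4 Noisy $L_0$-Regularized Regression

We now allow noise and ask when the path reaches $\mathcal A$ without any false selection. A single error now counts, so $\log p$ replaces $\log(p/S)$. With $M_t$ as in (2), define

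$$
\kappa_\lambda=\sup_{t>0}\frac{\|M_t\|}{S(1+\lambda t)}.
$$

The parameters $\beta$, $\sigma\ge0$ and $\lambda>0$ may all depend on $p$.

**Theorem 3.** *Suppose that $S\to\infty$, $S=o(p)$, $n/(2S\log p)\to\alpha\in(0,\infty)$ and $\kappa_\lambda\to\bar\kappa<\infty$. Suppose also that, for a fixed $\varepsilon>0$,*

$$
\min_{j\in\mathcal A}|\beta_j|\ge(1+\varepsilon)\Big(\sqrt\lambda+\sigma\sqrt{2\log(S)/n}\Big). \tag{4}
$$

*(a) If $\alpha>\bar\kappa$, then w.h.p. no false variable ever enters and $Z_\infty=\mathcal A$.*

*(b) If $\alpha<\bar\kappa$, then w.h.p. a false variable enters.*

**Remark 2.** Bounding $\|M_t\|$ by its trace gives $S\kappa_\lambda\le S+\sigma^2/\lambda$. The Lasso with penalty level $\sqrt\lambda$ has support recovery threshold $2(S+\sigma^2/\lambda)\log(p-S)$ (Wainwright, 2009). The threshold in Theorem 3 is therefore never larger to first order.

## 5 Discussion

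From a small initialization, probabilistic best subset selection is stepwise regression with memory. Hardy's inequality measures the cost of this memory, and places the method between forward stepwise regression and basis pursuit.

Several questions remain. First, we take $\rho\to0$ and $L\to\infty$ on a fixed data set, before the dimension grows, and Theorem 2(b) does the same with $\lambda\to0$. We give no rates for these limits. Second, with a larger penalty, false variables can enter and later leave. Theorem 3(b) does not exclude eventual recovery, and the threshold for eventual recovery at such a penalty is open. Third, our proofs use independent Gaussian covariates. It would be interesting to know whether memory can help when the covariates are correlated.

---

# Supplementary Material

## A Auxiliary Lemmas

We use two standard Gaussian bounds. For $m\le n$, all singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+h$ of $\sqrt n$, with probability at least $1-2e^{-h^2/2}$ (Davidson and Szarek, 2001). For a standard Gaussian vector $x$ and a positive semidefinite matrix $N$, Lemma 1 of Laurent and Massart (2000) implies

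$$
\mathbb P\Big\{\sqrt{x^\top Nx}>\sqrt{\operatorname{tr}N}+\sqrt{2h\|N\|}\Big\}\le e^{-h}. \tag{5}
$$

**Lemma 1.** *The function $k$ is continuous on $[0,\infty]$, with $k(0)=0$. If $\mu\{b:b^2T<1\}>0$, then $k(T')>k(T)$ for all $T'>T$. Otherwise $k(T)=\kappa(\mu)$. Under Assumption 1 with $\lambda=0$, we have $\|M_T\|/S\to k(T)$ for each $T\in[0,\infty]$.*

*Proof.* The kernels are bounded by one and continuous in $T$, so dominated convergence gives continuity in Hilbert–Schmidt norm. For $T>0$ the kernel is positive, so it has a positive top eigenfunction. Increasing $T$ increases the kernel strictly on $\{a^2T<1,\ b^2T<1\}$ and leaves it unchanged elsewhere. This proves the monotonicity statements.

The signs of the $\beta_j$ do not affect the spectrum of $M_T$. By weak convergence, the trace of each power of $M_T/S$ converges to the trace of the same power of the integral operator. A positive semidefinite operator $K$ of trace at most one satisfies $\|K\|^m\le\operatorname{tr}K^m\le\|K\|^{m-1}$. Letting $m\to\infty$ finishes the proof. ∎

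The path *restricted to* $V\subseteq[p]$ is Algorithm 1 run on the columns in $V$, with the same $y$. It agrees with the full path until a variable outside $V$ enters.

Let $\tau_j$ be the first entry time of $j$, and let $\nu_t$ count the false variables with $\tau_j\le t$. For a new independent pair $x\sim\mathcal N(0,I_n)$ and $a\sim{\rm Unif}[1,1+1/p]$, define

$$
q_t=\mathbb P_{x,a}\Big\{\max_{t'\le t}\int_0^{t'}\{g(x,Z_s)-\lambda\}\,ds\ge a\Big\}.
$$

This is the probability, given the path, that one more false variable would have entered by time $t$. It is nondecreasing in $t$, and it is continuous because $a$ has a density.

**Lemma 2.** *For $q\in(0,1)$ and integers $1\le m\le p/2-S$,*

$$
\mathbb P\{\exists t:\nu_t\ge m,\ q_t\le q\}\le pq/m, \tag{6}
$$

$$
\mathbb P\{\exists t:\nu_t\le m,\ q_t\ge q\}\le(ep/m)^me^{-pq/2}. \tag{7}
$$

*Proof.* For a false $j$, the pair $(X_j,a_j)$ is independent of the path restricted to $[p]\setminus\{j\}$. The function $q^{(j)}_t$ of that path is the conditional distribution function of $\tau_j$, and $q_{\tau_j}=q^{(j)}_{\tau_j}$. Thus $\mathbb P(\tau_j<\infty,\ q_{\tau_j}\le q)\le q$. Markov's inequality gives (6).

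For (7), we use the compression argument of Littlestone and Warmuth (1986). Fix a set $J$ of at most $m$ false variables. Run the path restricted to $\mathcal A\cup J$ until its entry probability reaches $q$, if it does. Given this path, the probability that no other false variable would have entered by then is at most $(1-q)^{p/2}$. The event in (7) implies this event for some $J$, namely the set counted by $\nu_t$. There are at most $(ep/m)^m$ choices of $J$. ∎

The next lemma relates $q_t$ to the matrix

$$
N_t=\int_0^tu_su_s^\top ds,\qquad u_s=\frac{r_{Z_s}}{\sqrt{nd_s}},\qquad d_s=n-|Z_s|.
$$

**Lemma 3.** *Let $\ell\to\infty$ with $\ell\le\log p=o(n)$. Suppose that, up to a finite time $t$, one of the following holds:*

- *all models lie in one set $U$ of size $o(n)$;*
- *$\lambda=0$ and $d_s\ge d_*$, where $\log p=o(d_*)$.*

*For fixed $c,C>0$ there are $c',C'>0$ such that the following hold for large $p$.*

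*(a) If $\operatorname{tr}N_t+2\ell\|N_t\|\ge(1+c)(1+\lambda t)$, then $q_t\ge e^{-(1-c')\ell}$.*

*(b) If $2\ell\|N_s\|\le(1-c)(1+\lambda s)$ and $\ell\operatorname{tr}N_s\le C(1+\lambda s)$ for all $s\le t$, then*

$$
q_t\le C'\log(2+\ell\operatorname{tr}N_t)\,e^{-(1+c')\ell}.
$$

*Proof.* Outside an event of probability $p^{-2}\le e^{-2\ell}$,

$$
\|Q_{Z_s}x\|^2=(1+o(1))d_s\quad\text{uniformly in }s\le t. \tag{8}
$$

In the first case this follows from $\|Q_Ux\|\le\|Q_{Z_s}x\|\le\|x\|$. In the second case no variable leaves, and it follows from a union bound over at most $p+1$ models. On (8), $\int_0^{t'}g(x,Z_s)ds=(1+o(1))x^\top N_{t'}x$ for all $t'\le t$.

(a) Scale $N_t/(1+\lambda t)$ down to a matrix $N$ with $\operatorname{tr}N+2\ell\|N\|=1+c$. Write $x^\top Nx=\|N\|\xi^2+W$, where $\xi$ is the coordinate of $x$ along a top eigenvector. Then $W$ is independent of $\xi$, with mean $\operatorname{tr}N-O(1/\ell)$ and variance $O(1/\ell)$. For fixed $\eta\in(0,1)$, the event

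$$
\xi^2\ge2(1-\eta)\ell,\qquad W\ge\operatorname{tr}N-\ell^{-1/4}
$$

has probability at least $e^{-(1-\eta/2)\ell}$. For small $\eta$ it gives $x^\top Nx\ge1+c/2$. Together with (8), this forces entry.

(b) Let $h_i=(1+\eta)^i$ for $i\ge0$, and let $s_i$ be the largest $s\le t$ with $1+\lambda s\le h_{i+1}$. On (8), entry at a time $s$ with $h_i\le1+\lambda s\le h_{i+1}$ forces $x^\top N_{s_i}x\ge(1-o(1))h_i$. For small fixed $\eta$, this has probability at most $e^{-(1+c')\ell}$ by (5). Also by (5), $x^\top N_tx\le9\ell\operatorname{tr}N_t$ outside an event of probability $e^{-2\ell}$. It therefore suffices to sum over the levels $h_i\le10\ell\operatorname{tr}N_t$. ∎

Call a set $U\supseteq\mathcal A$ *$\delta$-regular* if $|U|\le\delta n$ and the matrix $\bar X=(X_j/\sqrt n)_{j\in U\cup\{0\}}$ satisfies $\|\bar X^\top\bar X-I\|\le\delta$. The next lemma is deterministic.

**Lemma 4.** *Let $\lambda\ge0$ satisfy (3). Let $\delta$ be small in terms of $\varepsilon$, and let $a_j\in[1,1+\delta]$. Suppose that $Z_s\subseteq U$ for $s\le T<\infty$, where $U$ is $\delta$-regular. Then, with $C$ depending only on $\varepsilon$,*

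$$
\sum_{j\in\mathcal A}\beta_j^2\int_0^T\big|\mathbf 1_{[j\notin Z_s]}-\mathbf 1_{[s<t_j]}\big|\,ds\le C\delta\operatorname{tr}M_T, \tag{9}
$$

$$
\big|\,n\|N_T\|-\|M_T\|\,\big|\le C\sqrt\delta\operatorname{tr}M_T,\qquad n\operatorname{tr}N_T\le C\operatorname{tr}M_T. \tag{10}
$$

*Proof.* Put $b_j(s)=\beta_j\mathbf 1_{[j\notin Z_s]}$ and $b_j^*(s)=\beta_j\mathbf 1_{[s<t_j]}$ for $j\in\mathcal A\cup\{0\}$, and set the other coordinates to zero. Write $\|\cdot\|_T$ for the $L^2[0,T]$ norm of scalar or vector functions. The Gram matrix of the $b_j^*$ is $M_T$, so $\|b^*\|_T^2=\operatorname{tr}M_T$.

On the indices outside $Z_s$, the matrix $\Sigma=\bar X^\top Q_{Z_s}\bar X$ is a Schur complement of $\bar X^\top\bar X$. Its spectrum therefore lies in $[1-\delta,1+\delta]$. Set $h_j(s)=(\Sigma b(s))_j/\sqrt{\Sigma_{jj}}$ on these indices, and $h_j(s)=0$ on $Z_s$. Then $h_j(s)^2=G_j(Z_s)$ for $j\in\mathcal A\setminus Z_s$, and

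$$
\|h(s)-b(s)\|\le3\delta\|b(s)\|. \tag{11}
$$

The projection of $\bar Xb(s)$ onto the selected columns has norm at most $2\delta\|b(s)\|$. Since $d_s\ge(1-\delta)n$, we also have

$$
\|\sqrt n\,u_s-\bar Xb(s)\|\le C\delta\|b(s)\|. \tag{12}
$$

Fix $j\in\mathcal A$, and put $e_j=\|h_j-b_j\|_T+\delta\|b_j^*\|_T$. Let $m=t_j\wedge T$ and $m^-=\tau_j\wedge T$. Let $m^+\ge m^-$ be the total time in $[0,T]$ that $j$ spends outside the model. The function

$$
F(v)=|\beta_j|v-\sqrt{1+\lambda v^2}
$$

vanishes at $\sqrt{t_j}$, and $F'\ge c|\beta_j|$ by (3).

If $\tau_j\le T$, then $\int_0^{\tau_j}h_j^2=a_j+\lambda\tau_j$, so $F(\sqrt{\tau_j})\ge-e_j$. Integrating $\dot w_j$ over the times when $w_j<0$ gives $\|h_j\|_T^2\le a_j+\lambda m^+$. If $t_j<T$, then $\|b_j^*\|_T\ge1$, and this yields $F(\sqrt{m^+})\le e_j$. The cases $\tau_j>T$ and $t_j\ge T$ make the respective bounds below trivial. So in all cases,

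$$
\sqrt m-Ce_j/|\beta_j|\le\sqrt{m^-}\le\sqrt{m^+}\le\sqrt m+Ce_j/|\beta_j|.
$$

It follows that $\|b_j\|_T\le\|b_j^*\|_T+Ce_j$ and

$$
\|b_j-b_j^*\|_T^2\le\beta_j^2\big(m^+-m^-+|m-m^-|\big)\le Ce_j\big(\|b_j^*\|_T+e_j\big).
$$

By (11), $\|e\|\le3\delta\|b\|_T+\delta\|b^*\|_T$. Since $b_0=b_0^*$, the first bound gives $\|b\|_T\le2\|b^*\|_T$ for small $\delta$. Summing the second bound then gives $\|b-b^*\|_T^2\le C\delta\|b^*\|_T^2$, which is (9).

With (12), we obtain $\|\sqrt n\,u-\bar Xb^*\|_T\le C\sqrt\delta\|b^*\|_T$. View vector functions as operators on $L^2[0,T]$, so that $\|\cdot\|_T$ is the Hilbert–Schmidt norm. The squared operator norms of $\sqrt n\,u$ and $b^*$ are $n\|N_T\|$ and $\|M_T\|$. The singular values of $\bar X$ are $1+O(\delta)$, and (10) follows. ∎

**Lemma 5.** *Suppose that Assumption 1 holds and $\lambda\ge0$ satisfies (3). Put $\ell=\log(p/S)$ and $D=\lceil S/\ell\rceil$. W.h.p. every set $\mathcal A\cup J$ with $|J|\le D$ is $\delta$-regular, for $\delta=C\ell^{-1/2}$. If $T\in(0,\infty]$ and $k(T)<\alpha$, then also $\nu_T<D$ w.h.p.*

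*Proof.* There are at most $(ep/D)^D=e^{O(S)}$ sets $J$. The singular value bound and a union bound give regularity.

The function $t/(1+\lambda t)$ is increasing and equals $\beta_j^{-2}$ at $t_j$. Hence, for $s\le T$,

$$
\frac{|M_s(i,j)|}{1+\lambda s}\le|\beta_i\beta_j|\min\{\beta_i^{-2},\beta_j^{-2},T\}.
$$

Lemma 1 gives $\|M_s\|\le(k(T)+o(1))S(1+\lambda s)$. By (3), $\operatorname{tr}M_s\le CS$ for all $s$.

Suppose that regularity holds and that the $D$th false variable enters at a finite time $t\le T$. Lemma 4 applies up to $t$. It verifies the hypotheses of Lemma 3(b), with $\ell\operatorname{tr}N_t=O(1)$. Thus $q_t\le Ce^{-(1+c')\ell}$. By (6), this has probability at most

$$
Cpe^{-(1+c')\ell}/D\le C\ell e^{-c'\ell}\to0.\qquad\blacksquare
$$

## B Proofs

### B.1 Proof of Theorem 1

A score reaches zero with nonzero velocity. It keeps this velocity after the move, because $G_j(Z)$ does not depend on whether $j\in Z$. An addition has $G_j>\lambda$ and a removal has $G_j<\lambda$, so both decrease $f$.

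Suppose that two scores first vanish together after the moves $j_1,\dots,j_m$. Fix this list and the pair. The final score vector lies in a subspace of dimension $p-2$. Run the last segment backward until $w_{j_m}=0$. The velocity of $w_{j_m}$ on that segment is nonzero, so this operation is a linear map. Repeat it back to the first move. Undoing the initial segment adds one free parameter, its duration. Hence $a$ lies in a subspace of dimension at most $p-1$. There are finitely many lists and pairs, so ties occur only on a null set. The same argument applies to every restricted path.

(a) Put $w_j^L(t)=\psi(\phi_j(Lt))/L$. By (1), these functions are uniformly Lipschitz, and $w^L(0)\to-a$. Let $\tilde w$ be a locally uniform subsequential limit. Wherever $\tilde w_j(t)\ne0$, the probability $\pi_j(Lt)$ tends to $\mathbf 1_{[\tilde w_j(t)>0]}$.

Suppose that $\tilde w=w$ on $[0,t]$. If no score vanishes at $t$, then (1) extends the equality beyond $t$. Otherwise exactly one score $w_j$ vanishes. Since $\mathbb EG_j(Z)$ does not involve $\pi_j$, the slope of $\tilde w_j$ just after $t$ is $G_j(Z_t)-\lambda\ne0$. Thus $\pi_j$ also converges just after $t$, and bounded convergence identifies the other slopes. It follows that $\tilde w=w$ everywhere, which proves the first claim.

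After the last move, $G_j(Z_\infty)-\lambda$ is positive for $j\in Z_\infty$ and negative otherwise. The signs of $\mathbb EG_j(Z)-\lambda$ are the same in a small box around this vertex of $[0,1]^p$. The box is therefore forward invariant, and by (1) every $|\psi(\phi_j)|$ grows at least linearly inside it. The flow enters the box for all large $L$, which proves the second claim.

(b) The U2G estimator is unbiased (Yin et al., 2020, Section 3.2), and its coordinates are bounded by $\max_Z|f(Z)|$. By Doob's inequality, its accumulated error over $\lfloor LT/\rho\rfloor$ steps of size $\rho$ is uniformly $O_{\mathbb P}(\sqrt\rho)$. Since $\nabla\mathcal E$ is bounded and Lipschitz, Gronwall's inequality shows that the last iterate tends to $\phi(LT)$ in probability. Now apply (a). ∎

### B.2 Proof of Theorem 2

Throughout, $\ell=\log(p/S)$.

**Part (a).** Lemma 5 with $T=\infty$ shows that w.h.p. the whole path lies in one regular set. Since $\operatorname{tr}M_T\le CS$ for all $T$, (9) shows that each true variable spends only a finite time outside the model. Thus $\mathcal A\subseteq Z_\infty$. A false variable in $Z_\infty$ would have gain $0<\lambda$ and would leave. Hence $Z_\infty=\mathcal A$.

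**Part (b).** We take $\lambda=0$ in Steps 1–4. Then no variable leaves. The selected columns are linearly independent, so at most $n$ variables enter. Put $m=\lfloor\min\{\ell^2,\sqrt{\ell S}\}\rfloor$, so that $\ell=o(m)$ and $m=o(S)$. Choose integers $d_*$ with

$$
\log p+n/m=o(d_*),\qquad d_*=o(S).
$$

Let $\bar t\le\infty$ be the first time at which $d_t=d_*$.

*Step 1: large coefficients are selected.* Fix $T<T_*$. By Lemma 5, w.h.p. Lemma 4 applies on $[0,T]$ and $T<\bar t$. A true variable with $\beta_j^2T\ge1+\eta$ that is absent at time $T$ contributes at least $\eta$ to (9). For fixed $\eta>0$, there are therefore $o(S)$ such variables. Taking $T$ close to $T_*$ and $\eta$ small proves the claim about $|\beta_j|>b_*+\varepsilon$. Also, (10) and Lemma 1 give

$$
2\ell\|N_T\|\to k(T)/\alpha\quad\text{in probability}. \tag{13}
$$

*Step 2: the matrix $N_t$ stops growing.* We always have $\nu_t\le n$. Applying (7) with $n$ in place of $m$ shows that w.h.p.

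$$
\sup_tq_t\le4(n/p)\log(ep/n)=e^{-(1-o(1))\ell}.
$$

Lemma 3(a), applied at finite times $t\le\bar t$, gives $\operatorname{tr}N_{\bar t}+2\ell\|N_{\bar t}\|\le1+o_{\mathbb P}(1)$. Combining this with (13) as $T\uparrow T_*$ yields

$$
2\ell\|N_{\bar t}\|\to1,\qquad\operatorname{tr}N_{\bar t}\to0\quad\text{in probability}. \tag{14}
$$

Choose a deterministic $\eta_p\to0$ such that $\operatorname{tr}N_{\bar t}<\eta_p$ w.h.p.

*Step 3: the true variables share a clock.* Fix $T>T_*$ close enough to $T_*$ that $\mu\{b:b^2T<1\}>0$. Choose $0<b_1<b_2$ with $b_2^2T<1$ and $\mu((b_1,b_2))>0$. Fix a set $\mathcal C\subset\mathcal A$ of $m$ variables with magnitudes in $(b_1,b_2)$, and define

$$
v=\frac{\sum_{i\in\mathcal C}\beta_iX_i}{\sum_{i\in\mathcal C}\beta_i^2},\qquad\gamma(s)=v^\top u_s,\qquad\Gamma(t)=\int_0^t\gamma(s)^2ds.
$$

W.h.p. $\|v\|^2=O(n/m)$. Let $B_p\to\infty$ so slowly that $B_p^2n/m=o(d_*)$. By tightness, all but $o(S)$ true variables have $|\beta_j|\le B_p$.

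For such a variable, put $\xi_j=X_j-\beta_jv$. Whether or not $j\in\mathcal C$, this Gaussian vector has covariance $(1+o(1))I_n$. It is uncorrelated with $y$, and with every column outside $\mathcal C\cup\{j\}$. It is therefore independent of the path restricted to those columns.

Stop that restricted path when its $d_t$ reaches $d_*$, its $\operatorname{tr}N_t$ reaches $\eta_p$, or its $\|N_t\|$ reaches $1/\ell$, whichever happens first. Let $N^{(j)}$ be its matrix at that possibly infinite time. Call $j$ *good* if

$$
\xi_j^\top N^{(j)}\xi_j\le\zeta_p^2\qquad\text{and}\qquad\left|\frac{\|Q_Z\xi_j\|}{\sqrt{n-|Z|}}-1\right|\le\zeta_p
$$

for every model $Z$ of the stopped path. Apply (5) with $h=4\log\ell$, together with (8). For a suitable deterministic $\zeta_p\to0$, each such $j$ is good with probability at least $1-\ell^{-3}$. Since $m\le\ell^2$, w.h.p. every member of $\mathcal C$ is good. By Markov's inequality, w.h.p. all but $o(S)$ true variables are good.

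Put $\tau_{\mathcal C}=\min_{i\in\mathcal C}\tau_i$ and $c_j(s)=X_j^\top u_s$. Before time $\min\{\tau_j,\tau_{\mathcal C},\bar t\}$, the restricted and full paths agree. By (14), w.h.p. none of the restricted paths is stopped before its corresponding time. On this interval, a good $j$ has $\|Q_{Z_s}X_j\|^2=(1+o(1))d_s$, because $\beta_j^2\|v\|^2=o(d_*)$. Hence $G_j(Z_s)=(1+o(1))c_j(s)^2$.

The accumulated gain before entry is at most $a_j$. So, uniformly over good $j$ and finite $t\le\min\{\tau_j,\tau_{\mathcal C},\bar t\}$,

$$
\|c_j-\beta_j\gamma\|_{L^2[0,t]}\le\zeta_p,\qquad\Big(\int_0^tG_j(Z_s)ds\Big)^{1/2}=|\beta_j|\sqrt{\Gamma(t)}+o(1). \tag{15}
$$

Let $t'$ be the smaller of $\bar t$ and the first time at which $\Gamma=T$. If a member of $\mathcal C$ entered by time $t'$, then (15) for the first such member would give $1\le b_2\sqrt T+o(1)$, which is false. Hence (15) holds for all good $j$ and all finite $t\le\tau_j\wedge t'$.

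*Step 4: the clock does not reach $T$.* Suppose that $t'$ is finite and $\Gamma(t')=T$. Let $j$ be good. If $\tau_j\le t'$, then (15) gives $\beta_j^2\Gamma(\tau_j)=1+o(1)$. If $\tau_j>t'$, it gives $\beta_j^2T\le1+o(1)$. In both cases,

$$
\beta_j^2\,\Gamma(\tau_j\wedge t')=\min\{1,\beta_j^2T\}+o(1).
$$

The function $c_j$ vanishes after $\tau_j$. It is therefore within $o(1)$ in $L^2[0,t']$ of

$$
c_j^*(s)=\beta_j\gamma(s)\mathbf 1_{[\Gamma(s)<\beta_j^{-2}]}.
$$

Changing variables from $s$ to $\Gamma(s)$ shows that the Gram matrix of the $c_j^*$ is exactly the $\mathcal A\times\mathcal A$ block of $M_T$. The Gram matrix of the $c_j$ is $X_{\mathcal A}^\top N_{t'}X_{\mathcal A}$. The two agree on good indices, up to a uniform entrywise error $o(1)$.

The entries of $M_T$ are bounded by one, so deleting the other $o(S)$ rows and columns changes its norm by $o(S)$. Using Lemma 1 and (14), we get

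$$
(k(T)-o(1))S\le\|X_{\mathcal A}\|^2\,\|N_{\bar t}\|=(1+o(1))\frac n{2\ell}=(\alpha+o(1))S.
$$

This contradicts $k(T)>\alpha$.

So w.h.p. $t'=\bar t$, and $\Gamma\le T$ up to that time. By (15), every good variable that enters by time $\bar t$ has $\beta_j^2T\ge1-o(1)$. Only $o(S)$ true variables are not good, and at most $d_*=o(S)$ variables enter after $\bar t$. Taking $T$ close to $T_*$ proves the claim about $|\beta_j|<b_*-\varepsilon$. Since $\varepsilon$ is arbitrary and $\mu((0,b_*))>0$, w.h.p. $\mathcal A\not\subseteq Z_\infty$.

*Step 5: small positive penalties.* Let $Z$ be the terminal model for $\lambda=0$. Every variable outside $Z$ has gain zero, so $X^\top r_Z=0$. As $y$ lies in the column span of $X$, this gives $r_Z=0$.

Almost surely, $y$ is not in the span of any set of fewer than $n$ columns that omits a true variable. Thus $|Z|=n$, and $G_j(Z)>0$ for every $j\in Z$. The path has finitely many moves, at distinct times and with nonzero crossing velocities. For all small $\lambda>0$ it therefore makes the same moves. It then stops at $Z$, where the gains inside exceed $\lambda$ and the gains outside vanish. ∎

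### B.3 Proof of Proposition 1

Let $K=\sup_{b>0}b^{-2}\sum_{|\beta_j|\le b}\beta_j^2$. Weak convergence, upper semicontinuity and tightness give $K\le(\kappa_{\rm FS}+o(1))S$.

Run forward stepwise regression on the true variables only. At a model $Z\subsetneq\mathcal A$, let $h^2$ be the largest gain of an absent true variable, and let $W=\sum_{j\notin Z}\beta_j^2$. W.h.p. $\mathcal A$ is $\delta$-regular with $\delta=o(1)$. The bound (11) holds for any subset of a regular set, and gives $\sum_{j\notin Z}(|\beta_j|-h)_+^2\le9\delta^2W$. Splitting the coefficients at $(1+\sqrt\delta)h$ yields

$$
W\le(1+\sqrt\delta)^2(Kh^2+9\delta W).
$$

Thus $h^2\ge(1-o(1))W/(\kappa_{\rm FS}S)$.

The false columns are independent of this run, and $R(Z)\le(1+\delta)W$. A union bound over the false variables and the $S$ steps shows that w.h.p. every false gain is at most

$$
(1+o(1))\frac{2W\log(pS)}n=(1+o(1))\frac W{\alpha S}<h^2.
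$$

The unrestricted procedure therefore makes the same $S$ choices. ∎

### B.4 Proof of Proposition 2 and Table 1

The functions $e_b=b\mathbf 1_{[0,b^{-2}]}$ in $L^2(0,\infty)$ satisfy $\langle e_a,e_b\rangle=\min(a/b,b/a)$. Let $\omega$ be the image of the measure $b^2d\mu(b)$ under $b\mapsto b^{-2}$. Then

$$
\kappa=\sup_{\|h\|_{L^2}=1}\int\langle e_b,h\rangle^2d\mu(b)=\sup_{\|h\|_{L^2}=1}\int\Big(\int_0^th\Big)^2d\omega(t).
$$

Muckenhoupt's theorem (1972) states that, for a Borel measure $\omega$, the last supremum lies between $B$ and $4B$, where $B=\sup_{t>0}t\,\omega([t,\infty))$. Here $B=\kappa_{\rm FS}$.

The operator defining $\kappa$ has trace one. So $\kappa\le1$, with equality only if the operator has rank one, that is, only if $\mu$ is a point mass.

The supremum defining $\kappa_{\rm FS}$ is attained at some $b_0$, since the function is upper semicontinuous and vanishes at $0$ and $\infty$. Taking $h=e_{b_0}$ gives

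$$
\kappa\ge\kappa_{\rm FS}+\int_{b>b_0}(b_0/b)^2d\mu(b).
$$

If the integral vanishes, then $\kappa_{\rm FS}=k(b_0^{-2})$. By Lemma 1, this is less than $\kappa$ unless $\mu$ is the point mass at $b_0$.

For the log-uniform law, $\kappa_{\rm FS}=(1-e^{-2H})/(2H)$. The constant test function in $L^2(\mu)$ gives

$$
\kappa\ge H^{-2}\int_0^H\!\!\int_0^He^{-|x-x'|}\,dx\,dx'=2(H-1+e^{-H})/H^2.
$$

Hence $\kappa/\kappa_{\rm FS}\to4$ as $H\to\infty$.

For the uniform law, put $z=j_{1,1}\sqrt a$ and $F(a)=J_2(z)$, which is positive on $(0,1]$. The identities $(z^3J_3)'=z^3J_2$, $(J_1/z)'=-J_2/z$ and $z(J_1+J_3)=4J_2$ give

$$
\frac1a\int_0^abF(b)\,db+a\int_a^1\frac{F(b)}b\,db=\frac{2z}{j_{1,1}^2}\{J_3(z)+J_1(z)\}=\frac8{j_{1,1}^2}F(a).
$$

A positive eigenfunction belongs to the top eigenvalue, so $\kappa=8/j_{1,1}^2$. The remaining entries follow directly from the definitions. ∎

### B.5 Proof of Theorem 3

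Take $\ell=\log p$, and let $q_t$ and $N_t$ refer to the path restricted to $\mathcal A$. This path is independent of the false variables. Given it, the probability that none of them ever enters the full path is $(1-q_\infty)^{p-S}$.

The entry $M_t(0,0)=\sigma^2t$ shows that $\sigma^2/\lambda\le S\kappa_\lambda$. Hence

$$
\operatorname{tr}M_t\le(S+\sigma^2/\lambda)(1+\lambda t)\le CS(1+\lambda t).
$$

W.h.p. $\mathcal A$ is $\delta$-regular with $\delta=C\ell^{-1/2}$. Lemma 4 then gives, uniformly in $t$,

$$
\frac{2\ell\|N_t\|}{1+\lambda t}=\frac{\|M_t\|}{\alpha S(1+\lambda t)}+o(1),\qquad\ell\operatorname{tr}N_t\le C(1+\lambda t). \tag{16}
$$

(a) Let $\hat\beta$ be the least squares estimate on $\mathcal A$. Given $X_{\mathcal A}$, each $\hat\beta_j-\beta_j$ is a centered Gaussian with variance at most $(1+o(1))\sigma^2/n$. By (4) and a union bound, w.h.p. $\hat\beta$ satisfies (3).

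The restricted path is unchanged if $y$ is replaced by $X_{\mathcal A}\hat\beta$. Apply (9) to this noiseless response. It shows that the total time spent at models other than $\mathcal A$ is at most $T_0=CS/\lambda$. No model is visited twice, so the restricted path reaches $\mathcal A$ by time $T_0$ and stays there.

By (16) and Lemma 3(b), $q_{T_0}\le C(\log S)p^{-1-c'}=o(1/p)$. Entry after $T_0$ requires $g(x,\mathcal A)>\lambda$. Now

$$
R(\mathcal A)\le(1+o(1))\sigma^2\le(\bar\kappa+o(1))\lambda S.
$$

On (8), such an entry therefore requires the square of a standard Gaussian variable to exceed $(2+c)\log p$. This also has probability $o(1/p)$. Hence $q_\infty=o(1/p)$, and w.h.p. the full path equals the restricted path.

(b) Choose a finite $t$ that nearly attains the supremum defining $\kappa_\lambda$. By (16) and Lemma 3(a), w.h.p. $q_\infty\ge p^{-1+c'}$. Then $(1-q_\infty)^{p-S}\to0$. ∎
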